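# The Price of Delaying a Shaping Reward: An Analysis of Uneven Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

A shaping reward is most useful when it follows each decision at once. We determine what is lost when it is reported only as a sum every $D$ steps. We study shaping that, in every state, leaves one right action unpenalized and charges each of the other $A-1$ actions between $1$ and $1+\eta$, where $1/D\le\eta\le1$. The delay raises the reward horizon from $1$ to $D$, but the learning time is governed by the product $\eta D$. In stochastic MDPs the worst-case number of episodes is $(A/\eta)^{\Theta(\eta D)}$, up to a polynomial in the size of the critical region and the other task parameters. In deterministic MDPs it is $A^{\Theta(\eta D)}$, up to a polynomial of degree $O(\log^* D)$. Neither bound depends on the number of states. As a consequence, deterministic planning with a unique optimal action in every state needs only polynomially many queries when all action gaps are equal, and exponentially many in the worst case when they may differ by any fixed percentage.

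## 1. Introduction

A reinforcement learner must work out which of its decisions were responsible for the reward it receives. Shaping eases this task by commenting on decisions as they are made. Ng, Harada, and Russell (1999) identify shaping rewards that preserve the optimal policy, and Gupta et al. (2022) show that a good one lets the learner ignore much of the state space.

Laud and DeJong (2003) explain the benefit through the *reward horizon*, the number of steps a learner must look ahead before the rewards reveal the best action. Their bound on learning time is exponential in this horizon, polynomial in the size of the region visited by the optimal policy, and independent of the size of the MDP. They test the theory by accumulating a successful shaping signal over $D$ steps and paying it in one installment, which they take to set the horizon to $D$. The observed slowdown is mild: delays of 1, 5, and 15 steps lead to 1400, 2700, and 4500 episodes. This leaves a basic question open. Must the delay of a good signal cost exponentially much, or can a learner recover the individual judgments from their sum?

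Later work answers this question under other kinds of assumptions. Efroni, Merlis, and Mannor (2021) and Du et al. (2025) learn from summed rewards at a cost polynomial in the number of states. Jia, Rakhlin, and Xie (2025) and Chen et al. (2025) use a function class together with a coverage condition, and the latter also give an exponential separation between summed and per-step rewards. Laidlaw, Russell, and Dragan (2023) show that learning is easy when random rollouts rank the actions correctly, which covers our case of exactly equal penalties. The textbook hard instance, a tree with one rewarding leaf (Kearns, Mansour, and Ng, 2002), does not settle the matter. Its actions are tied almost everywhere, so it contains no dense signal to delay.

We show that the answer depends on how evenly mistakes are penalized. Suppose every mistake costs between $1$ and $1+\eta$. Then, apart from a logarithm in the stochastic case, a delay of $D$ acts like a reward horizon of $\eta D$. Table 1 gives the bounds.

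*Table 1. Worst-case episodes needed for $1/D\le\eta\le1$. The lower bounds require $\eta D\ge C_0$. The constants $c,C_0>0$ are universal.*

| Dynamics | Upper bound | Lower bound |
|---|---|---|
| Stochastic | $(eA/\eta)^{\eta D}\cdot\mathrm{poly}$ (Theorem 4.1) | $(A/\eta)^{c\eta D}$ (Theorem 5.1) |
| Deterministic | $A^{40\eta D}\cdot\mathrm{poly}^{O(\log^*D)}$ (Theorem 4.2) | $A^{c\eta D}$ (Corollary 5.5) |

The deterministic lower bound is the central result, and it applies beyond shaping. Large action gaps are a standard source of faster planning, yet gap-dependent bounds remain exponential in the task length (Jonsson et al., 2020). Wang, Wang, and Kakade (2021) prove hardness under a constant gap for linear value functions, but that hardness disappears with a simulator. Ours holds with two actions, no noise, an unrestricted simulator, and all gaps equal to within one percent.

## 2. The Framework

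We use the episodic setting of Laud and DeJong and make their delay experiment precise.

### 2.1 The Learning Task

An MDP has a countable set of states, actions $0,\dots,A-1$ with $A\ge2$, an initial state $s_0$, and a task length $L$. States include the time step. A deterministic target policy $\pi^*$ names the *right action* in each state. Any other action is a *mistake*.

**Definition 2.1** The *critical region* is the set of states that $\pi^*$ can reach from $s_0$. We write $N$ for an upper bound on its size.

The learner runs episodes from $s_0$ and observes the states it visits. It does not know the transitions. With probability $1-\delta$ it must output a policy whose chance of making any mistake during an episode is at most $\varepsilon$. Its cost is the number of episodes used.

### 2.2 Delayed Penalties

**Definition 2.2** A *penalty shaping with spread $\eta$* is a function $c$ such that, in every state $s$,
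$$c(s,\pi^*(s))=0,\qquad 1\le c(s,a)\le1+\eta\quad\text{for } a\ne\pi^*(s).$$

Paid immediately, the reward $-c$ has reward horizon one. The leading example is the action gap $c(s,a)=V^*(s)-Q^*(s,a)$, when it lies in this range after scaling. Its negative is the expected reward under shaping by the ideal potential $V^*$.

**Definition 2.3** Under *delay $D$*, where $D$ divides $L$, each episode is cut into blocks of $D$ steps. At the end of a block the learner receives a *report*: the sum of the block's penalties plus independent, mean-zero, $\sigma$-sub-Gaussian noise.

The learner knows $A,L,D,N,\eta$, and $\sigma$. We assume $D\ge2$ and $1/D\le\eta\le1$, since a smaller spread can be treated as $1/D$. Throughout,
$$m=\eta D.$$
Our algorithms use no reward other than the reports. In our lower bounds the native reward can be taken to be the negated reports, so that $\pi^*$ is the unique optimal policy and the native reward tells the learner nothing more.

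## 3. Using the Delayed Signal

Uniformly random play makes a mistake with probability $(A-1)/A$ in every state. The expected penalty for finishing a block at random is therefore known to within $m$, wherever one starts. Subtracting it reveals the penalty already incurred, also to within $m$. We first use this observation to confine exploration, and then show how to improve its accuracy in deterministic domains.

### 3.1 Measuring Transitions

Let $x$ be a state with $r$ steps left in its block, $1\le r\le D$. Let $u(x)$ be the expected penalty of uniform play over those steps, minus $r(A-1)/A$. Then $0\le u(x)\le m$. For a transition $e=(x,a,x')$ define
$$\tilde c(e)=c(x,a)+u(x')-u(x),$$
omitting $u(x')$ if $e$ ends a block and omitting $u(x)$ if $e$ begins one.

The sum of $\tilde c$ over a complete block equals the block's true penalty. Its sum over an initial part of a block exceeds the true penalty by an amount in $[0,m]$. Unlike $c$, the quantity $\tilde c$ can be measured directly.

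**Theorem 3.1** *Let $p,\delta'\in(0,1)$, and suppose we have a policy that reaches $x$ with probability at least $p/4$. In $\mathrm{poly}(A,L,\sigma,1/p,\ln(1/\delta'))$ episodes we can list some transitions out of $x$, called* measured, *with estimates $\hat P$ and $\hat c$ such that, with probability $1-\delta'$:*

1. *every transition out of $x$ with probability $P(e)\ge p$ is measured;*
2. *every measured transition has $2^{-1/L}\le\hat P(e)/P(e)\le2^{1/L}$;*
3. *every measured transition has $|\hat c(e)-\tilde c(e)|\le1/(4D)$, and $\hat c(e)$ is a multiple of $1/(8D)$.*

**Proof.** Run the policy, switching to uniform play upon reaching $x$. Polynomially many episodes give any desired polynomial number of samples of each action at $x$.

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), an empirical distribution function from $n$ samples has uniform error above $s$ with probability at most $2e^{-2ns^2}$. Enumerating the successors, we can thus make all empirical transition probabilities accurate to $p/(8L)$, however many successors there are. List those with $\hat P\ge p/2$. This gives (1) and (2).

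Let $b$ be the mean penalty incurred earlier in the block, given arrival at $x$. The mean report given $x$ is $b+u(x)+r(A-1)/A$. By the Markov property, the mean report given $e$ is
$$b+c(x,a)+u(x')+(r-1)(A-1)/A,$$
with $u(x')$ omitted when $r=1$. The difference of the two means determines $\tilde c(e)$. If $e$ begins a block, then $b=0$ and the second mean alone determines it. At most $4A/p$ transitions have probability $p/4$ or more, and they include all measured ones. Sub-Gaussian concentration, a union bound, and rounding give (3). □

Following Kearns and Singh (1998), we call $x$ *known* once this has been done.

### 3.2 Counting Plausible Paths

We cannot afford to make every state known. The measurements tell us which paths might still be free of mistakes.

**Definition 3.1** A path from $s_0$ is *plausible* if it uses only measured transitions, its sum of $\hat c$ over each completed block is at most $1/2$, and its sum over an unfinished block is at most $m+1/2$.

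The *weight* of a path is the product of its true transition probabilities. We count plausible paths by their mistakes, as in limited discrepancy search (Harvey and Ginsberg, 1995).

**Theorem 3.2** *Suppose the conclusions of Theorem 3.1 hold at all known states. Then every mistake-free path of measured transitions is plausible, and every plausible path of length $L$ is mistake-free. For each length, the plausible paths have total weight at most*
$$W=AD\,(eA/\eta)^{m}.$$

**Proof.** Within a block, sums of $\hat c$ and $\tilde c$ differ by at most $1/4$. This proves the first claim. It also shows that a plausible path has true penalty below $1$ in each completed block, and below $m+1$ in an unfinished one. So it has no mistakes in completed blocks and at most $m+1$ afterwards.

Describe the mistakes by their times and by their offsets, modulo $A$, from the right action. Each description defines a policy, and the paths of that policy have total weight one. The number of descriptions is at most
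$$\sum_{j\le m+1}\binom Dj A^j\le(A/\eta)^{m+1}\sum_j\binom Dj\eta^j\le(A/\eta)^{m+1}e^m\le W.\qquad\square$$

### 3.3 Sharpening Estimates in Deterministic Domains

The error $m$ arises because uniform play makes many mistakes of uncertain size. Play with fewer mistakes gives a better estimate, which in turn makes it cheap to play with fewer mistakes still.

Suppose the dynamics are deterministic and the right actions of the earlier blocks have been found. For an action string $v$ of length at most $D$, let $C(v)$ be its penalty in the current block. An *$R$-estimator* takes any $v$ and returns $C(v)$ to within $R$. Averaging uniform completions gives an $(m+2)$-estimator, with failure probability $e^{-\Lambda}$, from $\mathrm{poly}(D,\sigma,\Lambda)$ episodes.

The next result uses the principle that crude estimates of subtree weights can be turned into accurate ones (Sinclair and Jerrum, 1989). We implement it by particle resampling (Aldous and Vazirani, 1994; see Zhu and Lu, 2026, for its use with approximate rewards).

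**Theorem 3.3** *Let $b>0$, $\beta=b+\ln A$, and $F=\exp(\beta(R+me^{-b}))$. From an $R$-estimator we can build an $(me^{-b}+2)$-estimator with failure probability $e^{-\Lambda}$. Each use takes $F^2\cdot\mathrm{poly}(A,D,\sigma,\beta,R,\Lambda)$ calls to the given estimator and additional episodes.*

**Proof.** Let $Z(v)=\sum_y e^{-\beta C(y)}$, summed over the extensions $y$ of $v$ to length $D$. Put $r=D-|v|$ and $g(s)=1+(A-1)e^{-s}$. Induction on $r$ shows that $Z(v)e^{\beta C(v)}$ lies between $g(\beta+\beta\eta)^r$ and $g(\beta)^r$. For $s\ge\beta$, the derivative of $\ln g$ has magnitude at most $e^{-b}$. Hence
$$\big|\ln Z(v)+\beta C(v)-r\ln g(\beta)\big|\le\beta me^{-b}.\tag{1}$$
By (1), the given estimator supplies a guess $\hat Z$ within a factor $F$ of $Z$ at any string. Also by (1), it is enough to find $Z(v)$ within a factor $4$, since $(\ln4)/\beta\le2$.

Start with one particle at $v$, of mass $\omega=1$, and let $n=\lceil100DF^2\rceil$. At each depth, replace every particle by its $A$ children, which inherit its mass. Draw $n$ children independently, with probabilities $q$ proportional to $\omega\hat Z$. Give each draw the mass $\omega/(nq)$.

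Let $Y=\sum\omega Z$ over the current particles. Expansion leaves $Y$ unchanged. Resampling replaces $Y$ by an average of $n$ independent variables with mean $Y$ and values in $[0,F^2Y]$. So $Y$ is a martingale whose second moment grows by a factor of at most $1+F^2/n$ per step. Its final variance is at most $(e^{0.01}-1)Z(v)^2$. By Chebyshev's inequality, it ends within a factor $2$ of $Z(v)$ with probability at least $0.95$.

The final particles are complete strings. Repeat each one enough times that, with probability $0.95$, all their penalties are measured to within $(\ln2)/\beta$. This determines $Y$ within a factor $2$. Take the median of $O(\Lambda)$ runs. □

## 4. The Algorithms

We now assemble these pieces. The learner for stochastic domains moves forward in time and makes a state known when plausible paths reach it often enough.

```
DELAY_LEARN
  Set p = ε/(2LN).
  For t = 0, ..., L−1:
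    For each state x at time t that ends a plausible path:
      Find the policy that maximizes the estimated probability
        of reaching x by a plausible path.
      If this probability is at least p/2, use the policy to make x known.
  Return a policy that, in each state on a plausible path of length L,
    takes the action used by that path.
```
*Figure 1. The DELAY_LEARN algorithm. The maximization is a dynamic program over states and running sums of $\hat c$.*

**Theorem 4.1** *In any MDP with a penalty shaping of spread $\eta$ and delay $D$, DELAY_LEARN solves the learning task in*
$$(eA/\eta)^{\eta D}\cdot\mathrm{poly}(A,L,N,\sigma,1/\varepsilon,\ln(1/\delta))$$
*episodes.*

**Proof.** As long as all measurements have succeeded, estimated and true path weights agree within a factor $2$. Each selected state is then reached plausibly with true probability at least $p/4$, so Theorem 3.1 applies. By Theorem 3.2, at most $4W/p$ states are selected at each time, and we may halt if this number is exceeded. Take $\delta'=\delta p/(4WL)$. All measurements then succeed with probability $1-\delta$. The episode bound follows because $\ln W$ is polynomial in $A$ and $D$.

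Now run $\pi^*$ and consider its first unmeasured transition, if there is one. Its source $x$ is in the critical region and was reached plausibly. There are two cases.

- The state $x$ is not known. Then $\pi^*$ reaches $x$ plausibly with probability below $p$. All such states together account for probability at most $Np$.
- The state $x$ is known. Then the transition has probability below $p$ and leads into the critical region. Such transitions account for at most $Np$ per step.

With probability at least $1-2LNp=1-\varepsilon$, the whole path of $\pi^*$ is therefore plausible. Plausible complete paths contain only right actions, so the returned policy agrees with $\pi^*$ along all of them. □

In deterministic domains we apply Theorem 3.3 to its own output, in the manner of nested rollouts (Cazenave, 2009). Here $\log^*D\ge1$ denotes the iterated logarithm.

**Theorem 4.2** *In any deterministic MDP with a penalty shaping of spread $\eta$ and delay $D$, the right path can be found with probability $1-\delta$ in*
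$$L\cdot A^{40\eta D}\cdot\big(AD(1+\sigma)\ln(3L/\delta)\big)^{O(\log^*D)}$$
*episodes.*

**Proof.** Solve the blocks in order. Let $b_0=0$, $b_1=4$, and $b_{j+1}=e^{b_j/2}$ for $j\ge1$. Stop at the first $J$ with $b_J\ge\ln D$, and lower $b_J$ to $\ln D$. Then $J=O(\log^*D)$.

Starting from uniform completions, Theorem 3.3 gives estimators with errors $R_j=me^{-b_j}+2$. With $\beta_j=b_j+\ln A\le\ln(AD)$, the factor $F_j$ at level $j$ is at most $(AD)^2\exp(2m\beta_je^{-b_{j-1}})$. Moreover,
$$\sum_{j\ge1}\beta_je^{-b_{j-1}}\le\ln A\sum_{j\ge0}e^{-b_j}+4+\sum_{1\le j<J}e^{-b_j/2}\le2\ln A+5\le10\ln A.$$
Thus $\prod_jF_j^2\le A^{40m}(AD)^{4J}$.

The last estimator has error at most $3$. Search breadth first, keeping a string when its estimate exceeds that of the empty string by at most $6$. The right string is always kept. Each kept string has at most $12$ mistakes, so there are polynomially many. Measure the complete ones to within $1/3$ and return the cheapest.

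The number of calls and episodes per block is at most $A^{40m}(AD(1+\sigma)\Lambda)^{O(J)}$. A value of $\Lambda$ polynomial in $A,D,\sigma$, and $\ln(3L/\delta)$ makes this number smaller than $e^\Lambda\delta/L$. Consider a run in which every inaccurate answer is replaced by the true value. Each call or measurement needs replacement with probability at most $e^{-\Lambda}$, and the actual run is identical if none does. A union bound finishes the proof. □

## 5. Lower Bounds

Both lower bounds conceal a good decision by overcharging later mistakes until its benefit is gone. We call the amount still to be recovered the *debt*. A debt can be collected only from a learner that keeps making mistakes.

In this section $\sigma=0$, $\varepsilon=\delta=1/3$, and states record the history of the episode. The critical region is a single path. Any steps left over after a construction have right action $0$ and unit penalties, and so reveal nothing.

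### 5.1 Stochastic Domains

Random transitions can force mistakes by sending the learner to states it will never see again.

**Theorem 5.1** *There are universal constants $c,C_0>0$ such that, if $\eta D\ge C_0$, every learner needs at least $(A/\eta)^{c\eta D}$ episodes on some stochastic MDP with spread $\eta$, delay $D$, and $N=L+1$.*

**Proof.** Let $d=\lfloor D/2\rfloor$ and $k=\lfloor\eta d/8\rfloor$. Draw $\theta$ uniformly from the action strings of length $d$ with exactly $k$ nonzero entries. There are $\binom dk(A-1)^k\ge(A/\eta)^k$ of them. At step $t\le d$, the right action is $\theta_t$ and a mistake costs $1$.

If the string $y$ played in these steps is $\theta$, the construction ends. Otherwise the $d$-th transition selects one of $X$ corridors uniformly. Each corridor has independent uniform right actions for the remaining $D-d$ steps.

Let $\|y\|$ count the nonzero entries of $y$. The penalty so far falls short of $\|y\|+k$ by a debt between $0$ and $2k$. Each mistake in the corridor costs $1$ plus the smaller of $\eta$ and the unpaid debt. If the learner makes $K\ge d/4$ mistakes there, the debt is paid and the report is $\|y\|+k+K$.

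In a corridor not visited before, $K$ is binomial with parameters $D-d$ and $1-1/A$, whatever the learner does. The Chernoff bound gives $\Pr(K<d/4)\le A^{-d/6}$.

Compare $T$ real episodes with a reference process that always enters a corridor and reports $\|y\|+k+K$ with a fresh binomial $K$. The reference is independent of $\theta$. The two can be coupled to agree until $\theta$ is played, a corridor repeats, or $K<d/4$. A successful output must itself identify $\theta$. The chance of success is therefore at most
$$(T+1)(A/\eta)^{-k}+TA^{-d/6}+T^2/X.$$
Take $X$ large. Since $\eta\ln(A/\eta)\le2\ln A$, we have $A^{-d/6}\le(A/\eta)^{-\eta d/12}$, and the result follows. □

For fixed $A$, Theorems 4.1 and 5.1 show that the worst-case price of delay is polynomial exactly when $\eta=O(1/D)$.

### 5.2 Making Mistakes Predictable

A deterministic domain is harder to defend. The learner can return to any state, learn to avoid the later mistakes, and expose the debt. Those mistakes must be concealed in turn, all the way to the end of the block.

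Choosing right actions uniformly at random is too noisy for this purpose. With two actions, the mistake count over $w$ steps fluctuates by about $\sqrt w$, while only $\eta w$ can be recovered. We need a tree in which every fixed path makes many mistakes, yet their number is predictable to within a constant.

A *window* is an $A$-ary tree of depth $w$ with random right actions. Along each path we keep a counter $k$ and a *tally* $S$. Both start at zero and depend only on the actions played:

- a nonzero action adds $6$ to $k$ and $1$ to $S$;
- action $0$ subtracts $1$ from $k$ if $k>0$, and otherwise adds $1$ to $S$.

Let $K$ be the number of mistakes so far, and call $G=S-K$ the *deficit*. A node with $k=0$ is a *trap*. A node with $k>0$ and $G\ge1$ is a trap with probability $2^{-k/6}$. No other node is a trap. The right action is uniform among the nonzero actions at a trap, and is $0$ elsewhere. Each node uses fresh randomness.

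The trap probability follows a multiplicative update, as in the weighted majority algorithm (Littlestone and Warmuth, 1994). It rises while the path plays $0$ and falls quickly when the path does not.

**Theorem 5.2** *For every fixed action string $y$ of length $w$,*
$$S(y)\ge w/7,\qquad G(y)\ge0,\qquad \mathbb E\,A^{G(y)}\le15.$$

**Proof.** Each step that does not raise $S$ lowers $k$. There are at most six such steps per nonzero action, so $S\ge w/7$. The deficit falls only when $0$ is played at a trap with $k>0$. This requires $G\ge1$, so $G$ stays nonnegative.

Let $\xi=2^{-k/6}$ and $U=\mathbb E\,A^G$. We show by induction along $y$ that $U\le2e^{2-2\xi}$, which is below $15$. Initially $\xi=U=1$.

A nonzero action raises $G$ by one with conditional probability at most $\xi/(A-1)$. So $U$ grows by a factor of at most $1+\xi\le e^\xi$. Since $\xi$ is halved, the bound is preserved.

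Action $0$ with $k=0$ is surely a mistake, and changes neither $G$ nor $\xi$.

Action $0$ with $k>0$ lowers a positive $G$ with probability $\xi$. The new value of $U$ is at most $U-\frac\xi2(U-1)$, which increases with $U$. The assumed bound is at least $2$, so the new value is at most
$$2e^{2-2\xi}(1-\xi/4)\le2e^{2-9\xi/4}.$$
The new $\xi$ is $2^{1/6}\xi\le9\xi/8$, so the bound is preserved again. □

### 5.3 Deterministic Domains

Fix $B=24000$ and $w=\lceil7B/\eta\rceil$, so that $\eta S(y)\ge B$ for all $y$. We have not optimized the constants. An *$n$-window tree* has depth $nw$. It consists of one window with an independent $(n-1)$-window tree below each leaf.

The windows determine the right actions, and an initial debt determines the penalties. In a window entered with debt $z$, each mistake costs $1$ plus the smaller of $\eta$ and the unpaid part of $z$. The debt passed to the next window is
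$$z'=G+(z-\eta K)_+,\tag{2}$$
a form of the queueing recursion of Lindley (1952). The window's total penalty is $K+\min(z,\eta K)=S+z-z'$. The penalty of a leaf is therefore the sum of its tallies, which the learner knows, plus the initial debt, minus the final debt.

At any leaf, the final debt is a function of the initial debt of the form $f(z)=f(0)+(z-h)_+$. We call $h\ge0$ the leaf's *slack*. This holds with $h=0$ when $n=0$. In general (2) gives $h=\eta K+(h'-G)_+$, where $K$ and $G$ refer to the first window and $h'$ is the slack in the remaining tree. Hence
$$z>h\quad\Longleftrightarrow\quad z>\eta K\ \text{ and }\ z'>h'.\tag{3}$$

**Definition 5.1** In the *$z$-game*, a player picks leaves of a random $n$-window tree one at a time and is told $f(0)$ for each. The game ends in a win when it picks a leaf with $h<z$. The player may also quit. Let $T$ be its number of picks.

Until the player wins, debts $z$ and $0$ produce the same final debt. The difficulty in bounding its chances is that it gradually learns about the windows. The following general fact lets us interrupt it before it has learned too much.

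**Theorem 5.3** *Let $\Gamma$ be a random variable with finitely many values. Given $\Gamma$, let a discrete transcript of bounded length have law $P_\Gamma$, absolutely continuous with respect to a fixed law $Q$. For each $M\ge2$ there is a stopping rule, called the* cut *and depending on $\Gamma$ and the transcript so far, such that:*

1. *given the transcript so far and that there has been no cut, the law of $\Gamma$ has density at most $e^{2M}$ with respect to its prior;*
2. *$\Pr(\text{cut})\le I/(M-1)$, where $I$ is the average over $\Gamma$ of the Kullback–Leibler divergence of $P_\Gamma$ from $Q$, both applied to transcripts truncated at the cut.*

**Proof.** Let $R_t(\gamma)$ be the likelihood ratio of $P_\gamma$ to $Q$ on the first $t$ entries. Call $\gamma$ *exposed* once this ratio has exceeded $e^M$. Let $\bar R_t$ be the prior average of $R_t(\gamma)\mathbf 1\{\gamma\text{ not yet exposed}\}$. Cut when $\Gamma$ is exposed or when $\bar R_t<e^{-M}$. Before the cut, the density in (1) is zero on exposed values and is $R_t/\bar R_t\le e^{2M}$ on the others.

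Let $\mathbf Q$ be the product of the prior and $Q$. Let $E_1$ be the event of a cut by exposure, and $E_2$ the event of any other cut. Summing $\bar R_t$ over the transcripts at which it first falls below $e^{-M}$ gives
$$\Pr(E_2)\le e^{-M}\,\mathbf Q(E_1\cup E_2).$$
We have $I=\mathbb E_{\mathbf Q}[R\ln R-R+1]$, where $R$ is the ratio at the cut or at the end of the transcript. The integrand is nonnegative. It is at least $(M-1)R+1$ on $E_1$, and at least $\frac12-R$ everywhere. Therefore
$$I\ge(M-1)\Pr(E_1)+\tfrac12\mathbf Q(E_1\cup E_2)-\Pr(E_2)\ge(M-1)\Pr(E_1\cup E_2),$$
using $e^M\ge2M$. □

We can now show that each window multiplies the player's work.

**Theorem 5.4** *There is a universal $c_1>0$ with the following property. For each $A\ge2$ there are $\mu\in(1,A]$ and $\lambda\le A^{-c_1}$ such that, for all $n$, all $z\ge0$, and every player,*
$$\Pr(\text{win})\le\mu^z\lambda^n\,\mathbb E\,T.$$

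**Proof.** We use induction on $n$, and choose $\mu$, $\lambda$, and $M$ at the end. For $n=0$, a win requires a pick. Let $n\ge1$ and $q=\lambda^{n-1}$. By conditioning on its coins, we may assume the player is deterministic. We may also assume it never repeats a pick.

*Helping the player.* Let $\Gamma$ be the first window. For a string $y$ through it and an integer $j\ge0$, put
$$z_j(y)=j+(z-\eta S(y)+\eta j)_+.$$
This increases with $j$ and is at most $z+2j$. At $j=G(y)$ it is the debt $z'$ of (2).

Say that a pick below $y$ *opens* $y$ if its slack within that subtree is less than $z_{G(y)}(y)$. If a pick does not open $y$, that slack is at least $G(y)$. Its answer is then the one the subtree itself gives with initial debt zero.

When $y$ opens, reveal $G(y)$ and the entire subtree to the player. By (3), the player wins at that moment if $z>\eta K(y)$. Otherwise no leaf below $y$ can win, and the player can compute all their answers, so we may assume it makes no more picks there. These changes preserve wins and do not increase $T$.

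Let $P_\Gamma$ be the law of the resulting transcript. Let $Q$ be its law when the numbers $G(y)$ in these rules are replaced by independent geometric variables with $\Pr(\tilde G(y)\ge j)=\mu^{-4j}$. The player quits on any transcript that cannot really occur. Then $P_\Gamma$ is absolutely continuous with respect to $Q$, and we stop the game at the cut of Theorem 5.3.

*Using the induction hypothesis.* In the stopped game, let $T_y$ count the picks below $y$. Let $h_y$ be their least slack within that subtree, or infinity if there are none. For every $j\ge G(y)$,
$$\Pr\big(h_y<z_j(y)\mid\Gamma\big)\le q\,\mu^{z_j(y)}\,\mathbb E[T_y\mid\Gamma].\tag{4}$$
To see this, fix $\Gamma$ and build a player for the $z_j(y)$-game on the subtree below $y$. It simulates the other subtrees, the original player, and the cut. Until it wins, $y$ has not opened, so the simulation is exact. It makes at most $T_y$ picks, and wins exactly when $h_y<z_j(y)$.

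Define
$$X=\mathbb E\sum_y\mu^{4G(y)}T_y,\qquad X'=\mathbb E\sum_y\mu^{4G(y)}\mathbf 1\{G(y)\ge1\}\,T_y.$$
If $z>\eta K(y)$, then $z_{G(y)}(y)\le z-B+2G(y)$. By (4), the chance of winning the stopped game is at most $q\mu^{z-B}X$.

*Bounding the information.* Fix $\Gamma$. Including all the subtrees in the observation can only increase the divergence. Given the subtrees, the real transcript is determined. So $I$ is at most the expected negative logarithm of the chance that the variables $\tilde G$ reproduce it.

They do so if $\tilde G(y)=G(y)$ at each opened $y$, and $\tilde G(y)<J_y$ at every other visited $y$. Here $J_y$ is the least $j$ with $z_j(y)>h_y$, and $J_y>G(y)$ because $y$ is unopened. Put
$$\kappa=\int_0^{\mu^{-4}}\frac{s^{-1/2}}{1-s}\,ds=\ln\frac{\mu^2+1}{\mu^2-1}.$$

An opened $y$ contributes
$$-\ln(1-\mu^{-4})+4G(y)\ln\mu\ \le\ \kappa+\mu^{2G(y)}\mathbf 1\{G(y)\ge1\}.$$
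By (4) with $j=G(y)$, these terms have expected total at most $q\mu^z(\kappa X+X')$.

An unopened $y$ contributes
$$-\ln(1-\mu^{-4J_y})=\sum_{j\ge J_y}\int_{\mu^{-4j-4}}^{\mu^{-4j}}\frac{ds}{1-s}.$$
Term $j$ is present only if $j>G(y)$ and $h_y<z_j(y)$. By (4), this has conditional probability at most $q\mu^{z+2j}\mathbb E[T_y\mid\Gamma]$. On the $j$-th interval, $\mu^{2j}\le s^{-1/2}$. Summing over $j\ge1$ and over $y$ gives an expected total of at most $q\mu^z\kappa X$.

Thus $I\le q\mu^z(2\kappa X+X')$. A win in the original game requires a win in the stopped game or a cut, so
$$\Pr(\text{win})\le q\mu^z\left(\mu^{-B}X+\frac{2\kappa X+X'}{M-1}\right).\tag{5}$$

*Choosing the constants.* Before each pick, its string $y$ is determined by the transcript. By Theorems 5.2 and 5.3(1), the conditional mean of $A^{G(y)}$ is then at most $15e^{2M}$.

For any $A\ge2$ we may take $M=1000$ and $\mu=2^{1/4000}$. Then $\mu^{4G}\le(A^G)^{1/M}$, so Jensen's inequality gives
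$$X'\le X\le15^{1/M}e^2\,\mathbb E\,T\le8\,\mathbb E\,T.$$
Also $\kappa<9$ and $\mu^{-B}=1/64$. The parenthesis in (5) is at most $8(1/64+19/999)\,\mathbb E\,T$, so the induction closes with $\lambda=1/2$.

For large $A$, take instead $M=2$ and $\mu=A^{1/8}$. Then $X\le15e^4\,\mathbb E\,T$ and $X'\le15e^4A^{-1/2}\,\mathbb E\,T$. Also $\kappa=O(A^{-1/4})$ and $\mu^{-B}\le1/A$. The induction closes with $\lambda=A^{-1/5}$ once $A$ exceeds a universal constant. Below that constant we use the first choice. □

**Corollary 5.5** *There are universal constants $c,C_0>0$ such that, if $\eta D\ge C_0$, every learner needs at least $A^{c\eta D}$ episodes on some deterministic MDP with spread $\eta$ and delay $D$. This holds even if it need only name the right first action with probability $2/3$.*

**Proof.** Let $n=\lfloor(D-1)/w\rfloor$. Place an independent $n$-window tree below each first action, and draw the right first action $a^*$ uniformly. It costs $0$, and its tree has initial debt $1$. The other first actions cost $1$, and their trees have initial debt $0$.

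Every report is then a known quantity minus the final debt. Consider the reference process that uses $f(0)$ as the final debt in all $A$ trees. It is independent of $a^*$, so out of $T$ episodes it spends at most $T/A$ below $a^*$ on average. The real process agrees with it until the learner wins the $1$-game below $a^*$. By Theorem 5.4, this has probability at most $\mu\lambda^nT/A\le\lambda^nT$.

The chance of naming $a^*$ is therefore at most $1/2+\lambda^nT$. Success requires $T\ge A^{c_1n}/6$, and $n\ge\eta D/(8B)-2$. □

### 5.4 Planning with Nearly Equal Action Gaps

When $D=L$, the deterministic results describe ordinary planning without any shaping.

**Corollary 5.6** *Consider deterministic, noiseless MDPs of length $L$ in which every state has one optimal action and every other action has gap $V^*(s)-Q^*(s,a)\in[1,1+\eta]$, where $1/L\le\eta\le1$. The optimal path can be found with probability $2/3$ from $A^{40\eta L}(AL)^{O(\log^*L)}$ episodes. If $\eta L\ge C_0$, finding the optimal first action with probability $2/3$ requires $A^{c\eta L}$ queries in the worst case, even when a simulator may be queried at any state.*

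**Proof.** The return of a path is $V^*(s_0)$ minus the sum of its gaps. Its negative is thus a report with $D=L$, shifted by an unknown constant. In Theorem 4.2 such a shift moves all estimates equally and changes no decision.

For the lower bound, take the tree of Corollary 5.5 with $D=L$, and pay the negated total penalty as the only reward, on the last step. Every node has a mistake-free continuation, so the action gaps equal the penalties. The transitions and all earlier rewards are known in advance. A simulator query therefore reveals at most the value of one leaf. □

## 6. Conclusion

The length of a delay does not by itself determine its cost. For shaping that penalizes every mistake in every state, the exponent of the learning time is set by the delay multiplied by the spread of the penalties. Sufficiently even penalties can be summed over an entire episode at polynomial cost. Any fixed unevenness restores an exponential cost in the worst case, for every algorithm.

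Our upper bounds use algorithms designed for this setting, and we do not claim that they account for the behavior of Q-learning in Laud and DeJong's walking task. The constants in the exponents remain open, as does the need for the $\log^*D$ in Theorem 4.2.
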